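# Exponentially many switches in centre-free resource allocation with lower bounds

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Resource allocation with lower bounds can be solved over a network by an iterative method in which each node turns from active to passive at most once. It has been suggested that the iterations be replaced by a single switched system. In this paper, we show that doing so can increase the number of status changes exponentially. We consider dynamics that move the resource along the Laplacian of corrected marginal costs and meet the complementarity conditions up to a tolerance. We construct Euclidean projection problems, on unweighted planar graphs with $n$ nodes and maximum degree four, in which all such dynamics switch one node at least $2^{(n-3)/19}$ times if the tolerance is below a threshold $2^{-O(n^3)}$. The bound applies to the projected Laplacian gradient flow, to exact and quadratic penalties with large weights, and to a switched active/passive protocol with suitably scaled costs. Finally, we prove that on general graphs it is NP-hard to decide whether the projected flow takes a given node to its lower bound by a given time.

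## 1. Introduction

Networks of generators, processors or controllers often have to share a limited resource without a coordinator. Centre-free algorithms do this by moving the resource from nodes with a high marginal cost to neighbours with a lower one (Ho, Servi, & Suri, 1980; Xiao & Boyd, 2006). Lower bounds complicate the process, because a node with nothing left to give must still relay information and resource.

Obando, Quijano, and Rakoto-Ravalontsalama (2017) handle this by dividing the nodes into active and passive ones. Their Algorithm 1 runs a consensus protocol until it is close to steady state, marks as passive the nodes that violate their bounds, and starts again. Like the variable fixing methods of Bitran and Hax (1981) and Michelot (1986), it makes at most $n-1$ status changes on $n$ nodes. The authors propose, as future work, a switched approach that removes the iterations. In its ideal form, a node would turn passive on reaching its bound, and active when its multiplier returns to zero. The resulting flow is also generated by the exact penalty method of Cherukuri and Cortés (2015).

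In this paper, we show that the switched approach cannot retain a polynomial bound on the number of status changes. For $n=19K+3$, we give a problem in which one node switches at least $2^K$ times. The costs are quadratic with identical curvature, the links have unit weight, and the data are rational numbers of $O(n^3)$ bits. The result holds for every protocol that exchanges resource through the graph Laplacian and respects complementarity with a sufficiently small tolerance, whatever its internal states. The same construction shows that predicting whether the ideal flow reaches a bound is NP-hard, although its limit can be found by sorting.

The literature on complementarity and piecewise affine systems gives conditions under which the number of switches in bounded time is finite, or uniformly bounded under perturbations (Shen, 2014; Shen & Pang, 2005). Our result concerns the growth of this number with the dimension. Exponentially many pieces are known to occur in complementary pivoting (Murty, 1978), in the Lasso path (Mairal & Yu, 2012), and in parametric flows with piecewise quadratic link costs (Klimm & Warode, 2022). The closest dynamic example is due to Cominetti, Correa, and Olver (2022), and concerns equilibria of fluid queueing networks. These constructions rely on freely chosen matrices or link parameters. Here the only matrix is an unweighted Laplacian, and static complementarity problems with its sign pattern need at most $n$ pivots (Chandrasekaran, 1970). To our knowledge, no superpolynomial lower bound was known for centre-free dynamics.

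Three ideas are borrowed. Repeated doubling of a sawtooth is a familiar source of exponential complexity (e.g. Telgarsky, 2016). Asking what the trajectory of an algorithm can compute follows Disser and Skutella (2019). Encoding constraints by signals with prime periods goes back at least to Stockmeyer and Meyer (1973) and Plaisted (1984). The new ingredient is a way of delaying a sawtooth by a prescribed phase with a few nodes of a centre-free network.

Section 2 collects the tools that we need, and Section 3 defines the class of dynamics. Section 4 contains the construction and the lower bound. Section 5 treats specific protocols, and Section 6 proves the hardness result. Sections 7 and 8 discuss limitations and conclude.

## 2. Preliminaries

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph with $n\ge2$ nodes. We write $\mathcal N_i$ for the neighbours of node $i$, $d_i$ for its degree, $L$ for the Laplacian and $L^\dagger$ for its pseudoinverse. The Euclidean norm is $|\cdot|$, and the supremum norm of a function is $\|\cdot\|$. The eigenvalues of $L$ are at most $n$, so $|e|^2\le n\,e^TL^\dagger e$ whenever the entries of $e$ add up to zero.

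**Theorem 2.1** (adapted from Brezis, 1973, Theorem 3.1): *Let $g$ be a proper, lower semicontinuous, convex function on a Euclidean space, with $\partial g(x(0))\neq\emptyset$. Then $\dot x\in-\partial g(x)$ has a unique absolutely continuous solution on $[0,\infty)$. Its speed is at most the least norm of an element of $\partial g(x(0))$.*

For a continuous function $\psi$, define

$$\Gamma\psi(s)=\max\Big\{0,\ \max_{0\le s'\le s}\big(-\psi(s')\big)\Big\}.$$

Notice that $\|\Gamma\psi-\Gamma\psi'\|\le\|\psi-\psi'\|$. We use an approximate form of the reflection lemma of Skorokhod (1961).

**Lemma 2.1:** *Let $\psi$ and $R$ be continuous, with $R$ non-decreasing and $R(0)=0$, and let $\beta\ge0$. Suppose that $\psi+R\ge-\beta$, and that $R$ is constant on every interval on which $\psi+R>\beta$. Then $\|R-\Gamma\psi\|\le\beta$.*

**Proof:** For $s'\le s$, we have $R(s)\ge R(s')\ge-\psi(s')-\beta$. Since $R\ge0$, this gives $R\ge\Gamma\psi-\beta$. If $R(s)>0$, let $s'$ be the first time at which $R$ takes the value $R(s)$. Then $R$ is not constant just before $s'$, so $\psi(s')+R(s')\le\beta$. Hence $R(s)\le\Gamma\psi(s)+\beta$, which also holds if $R(s)=0$. ∎

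## 3. Problem statement

We consider the Euclidean projection problem

$$\min_x\ \phi(x):=\tfrac12\sum_{i=1}^n(x_i-\xi_i)^2\quad\text{subject to}\quad\sum_{i=1}^nx_i=X,\quad x_i\ge0\ \text{ for all } i,\tag{1}$$

where $X=\sum_ix_i(0)>0$. Each node sends its neighbours its marginal cost plus a correction $m_i$, which plays the role of a multiplier. The allocation evolves as

$$\dot x=-Ly,\qquad y=x-\xi+m.\tag{2}$$

We do not prescribe how $m$ is generated.

**Definition 3.1:** A *switched trajectory with tolerance $\eta\ge0$* consists of an absolutely continuous $x$, a bounded measurable $m$, and a label, active or passive, for each node at each time. Equation (2) must hold almost everywhere, and at all times

$$x_i\ge-\eta,\qquad m_i\le\eta,\qquad m_i\ge-\eta\ \text{ if } i \text{ is active},\qquad x_i\le\eta\ \text{ if } i\text{ is passive}.\tag{3}$$

A node *switches at least $N$ times* if its labels alternate at some times $t_0<\dots<t_N$.

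For $\eta=0$ and $x(0)\ge0$, there is exactly one solution $x$ of (2)–(3). To see this, equip the hyperplane $\sum_ix_i=X$ with the inner product given by $L^\dagger$. The subdifferential of $\phi$ plus the indicator of the feasible set is then

$$\{L(x-\xi+m):\ m\le0,\ m^Tx=0\},$$

and Theorem 2.1 applies. The vector $m$ is determined almost everywhere by (2) and $\max_im_i=0$, so it is measurable and bounded on bounded intervals. On the remaining null set we put $m=0$. We label node $i$ passive when $x_i=0$, and call this trajectory the *exact flow*.

**Remark 3.1:** A trajectory with tolerance $\eta$ for data $\xi'$ is also a trajectory with tolerance $\eta+\max_i|\xi_i-\xi_i'|$ for data $\xi$, with the same labels. It suffices to replace $m$ by $m+\xi-\xi'$.

Our question is how many switches these trajectories can be forced to make.

## 4. Networks with exponentially many switches

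### 4.1 Circuits of integrators and gates

Although the links are bidirectional, a node with a small signal has little effect on a neighbour with a large one. For a short time, the network can therefore behave as a feed-forward circuit.

**Definition 4.1:** A *circuit* is a connected graph whose edges are oriented, whose nodes are divided into *integrators* and *gates*, and whose nodes have levels $k(i)\in\{0,\dots,n-1\}$, subject to two rules:

- If $j\to i$ and $i$ is an integrator, then $k(i)=k(j)+1$.
- Each gate has exactly one incoming edge, which comes from an integrator on the same level.

An integrator has a parameter $c_i\in[-1,1]$, and a gate has parameters $c_i,\vartheta_i\in[0,1]$.

The orientation is acyclic. Thus the following equations define recursively the *state* $Z_i$ and the *output* $W_i$ of each node, for $s\in[0,1]$. For an integrator,

$$Z_i=c_i+\sum_{j\to i}W_j,\qquad W_i(s)=\int_0^sZ_i.\tag{4}$$

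For a gate whose incoming edge is $u\to i$,

$$\Psi_i=c_i+W_u-d_i\vartheta_is,\qquad R_i=\Gamma\Psi_i,\qquad Z_i=\Psi_i+R_i,\qquad W_i=\vartheta_is-R_i/d_i.\tag{5}$$

#### 4.1.1 Realisation

Given $\varepsilon>0$, we associate with a circuit the following data on its underlying undirected graph:

$$\begin{aligned}x_i^0&=1,&\xi_i&=1-\varepsilon^{k(i)}c_i&&\text{for an integrator},\\x_i^0&=\varepsilon^{k(i)+1}c_i,&\xi_i&=-\varepsilon^{k(i)}\vartheta_i&&\text{for a gate}.\end{aligned}\tag{6}$$

**Proposition 4.1:** *Let $0<\alpha\le1$, $0<\varepsilon\le45^{-n}\alpha$ and $\eta\le\varepsilon^{n+1}$. Consider a switched trajectory on $[0,\varepsilon]$ for the data (6), with tolerance $\eta$ and $\max_i|x_i(0)-x_i^0|\le\eta$. For every gate $i$:*

*(i) if $Z_i(s)>2\alpha$, then $i$ is active at time $\varepsilon s$;*

*(ii) if $R_i(s_2)-R_i(s_1)>2\alpha$, then $i$ is passive at some time in $[\varepsilon s_1,\varepsilon s_2]$.*

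**Proof:** Write $k=k(i)$, and notice that $\eta\varepsilon^{-k-1}\le\varepsilon$. Define

$$\tilde W_i(s)=\varepsilon^{-k}\int_0^sy_i(\varepsilon s')\,ds',\qquad\tilde Z_i(s)=\begin{cases}\varepsilon^{-k}\big(x_i(\varepsilon s)-\xi_i\big)&\text{for an integrator},\\ \varepsilon^{-k-1}x_i(\varepsilon s)&\text{for a gate}.\end{cases}$$

For a gate, let $m_i^-=m_i$ when $m_i<-\eta$, and $m_i^-=0$ otherwise. Put

$$\tilde R_i(s)=-d_i\varepsilon^{-k}\int_0^sm_i^-(\varepsilon s')\,ds'.$$

By (3), $|m_i-m_i^-|\le\eta$, and $\tilde R_i$ is non-decreasing and constant while $i$ is active. Integrating (2), we obtain

$$x_i(\varepsilon s)-x_i(0)=\sum_{j\in\mathcal N_i}\varepsilon^{k(j)+1}\tilde W_j(s)-d_i\varepsilon^{k+1}\tilde W_i(s).\tag{7}$$

Let $\bar s\le1$ be the largest number such that all integrators satisfy $x_i\ge1/2$ on $[0,\varepsilon\bar s]$. They are active on this interval, so they have $|m_i|\le\eta$. We take all norms on $[0,\bar s]$. Let $M$ be the largest of the norms $\|\tilde Z_i\|$ and $\|\tilde W_i\|$, and put $E=2n\varepsilon(M+1)$.

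For an integrator, division of (7) by $\varepsilon^k$ and the definition of $y_i$ give

$$\Big\|\tilde Z_i-c_i-\sum_{j\to i}\tilde W_j\Big\|\le\varepsilon+2(n-1)\varepsilon M\le E,\qquad\Big\|\tilde W_i-\int_0^s\tilde Z_i\Big\|\le\varepsilon.$$

For a gate with input $u$, division by $\varepsilon^{k+1}$ and the definition of $y_i$ give

$$\|\tilde Z_i-c_i-\tilde W_u+d_i\tilde W_i\|\le\varepsilon+(n-1)\varepsilon M,\qquad\|\tilde W_i-\vartheta_is+\tilde R_i/d_i\|\le\varepsilon(M+1).$$

Hence, with $\tilde\Psi_i=c_i+\tilde W_u-d_i\vartheta_is$, we have $\|\tilde Z_i-\tilde\Psi_i-\tilde R_i\|\le E-\varepsilon$. Moreover, $\tilde Z_i\ge-\varepsilon$, and $i$ is active whenever $\tilde Z_i>\varepsilon$. Lemma 2.1 now yields $\|\tilde R_i-\Gamma\tilde\Psi_i\|\le E$.

Let $\Delta_i$ be the largest of $\|\tilde Z_i-Z_i\|$, $\|\tilde W_i-W_i\|$ and, for a gate, $\|\tilde R_i-R_i\|$. Comparing the above estimates with (4)–(5), we find

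$$\Delta_i\le2\sum_{j\to i}\Delta_j+2E.$$

If the nodes are listed in topological order, the partial sum of the $\Delta_i$, plus $E$, at most triples at each step. Thus $\Delta_i\le(3^n-1)E$. The numbers $B_i=\max\{\|Z_i\|,\|W_i\|\}$ satisfy $B_i\le2\sum_{j\to i}B_j+2n$, so in the same way $B_i\le(3^n-1)n$. Therefore,

$$M+1\le3^nn+3^n\cdot2n\varepsilon(M+1).$$

Since $2n3^n\varepsilon\le1/2$, it follows that $M+1\le2n3^n$, and

$$\Delta_i\le3^nE\le4n^29^n\varepsilon\le45^n\varepsilon\le\alpha.$$

By (7), each allocation changes by at most $E\le1/9$. The integrators therefore stay strictly above $1/2$, and $\bar s=1$.

In case (i), $\tilde Z_i(s)>\alpha\ge\varepsilon$, so $i$ is active. In case (ii), $\tilde R_i$ is not constant on $[s_1,s_2]$, so $i$ is passive at some time. ∎

From now on, we only need to design circuits.

#### 4.1.2 Response of a gate

Let $\operatorname{saw}(\tau)=\tau-\lfloor\tau\rfloor-\frac12$. Our signals are copies of this function whose jumps may be spread over short windows.

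**Definition 4.2:** A *sawtooth* with slope $h>0$, period $P$, phase $p$ and width $w<1/2$ is a function $s\mapsto hP\,\sigma(s/P-p)$ on $\mathbb R$ such that:

- $\sigma(\tau)-\tau$ is non-increasing;
- $\sigma=\operatorname{saw}$ outside the windows $[j-w,j+w]$, $j\in\mathbb Z$;
- $\sigma-\operatorname{saw}$ has zero integral over each window.

The shape of $\sigma$ may differ between windows. The phase only matters modulo one, and a sawtooth of width $w$ also has any larger width below $1/2$. Monotonicity gives $|\sigma|\le\frac12+w$ and $|\sigma-\operatorname{saw}|\le1$.

An integrator *carries* a sawtooth if its state equals that sawtooth on $(0,1)$. A gate *emits* a sawtooth if its output differs from it by a constant on $[0,1]$. An integrator fed by such gates carries the sum of their sawteeth, provided that $c_i$ is the value of this sum at zero.

**Lemma 4.1:** *Suppose that the input of gate $i$ carries a sawtooth with slope $h\le1$, period $P\le1$, phase $p$ and width $1/6$. Let $0<\ell\le1/4$ and $\vartheta_i=hP\ell^2/(2d_i)$. For a suitable $c_i\in[0,1]$, the following hold.*

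*(i) The gate emits a sawtooth with slope $\vartheta_i$, period $P$, width $2\ell/3$ and phase*

$$p+\tfrac12-f(\ell),\qquad\text{where }f(\ell)=\tfrac23\ell-\tfrac12\ell^2.$$

*(ii) Put $\tau=s/P-p$. In each period $j\le\tau\le j+1$ contained in $0\le s\le1$, the function $R_i$ increases by $hP^2\ell^2/2$ between $\tau=j$ and $\tau=j+2/3$. Moreover, $Z_i>hP^2/25$ at $\tau=j+5/6$.*

**Proof:** Put $\mu=\ell^2/2$, $b=\frac12+\mu$ and $I_j=[j+b-\ell,\,j+b]$. Since $b-\ell\ge9/32$ and $b\le17/32$, these intervals avoid the windows. Thus $\sigma-\mu=\tau-j-b\le0$ on $I_j$. Define $Q=0$ on each $I_j$, and

$$Q(\tau)=\int_{j+b}^\tau(\sigma-\mu)\quad\text{between }I_j\text{ and }I_{j+1}.$$

Let us check that $Q$ is continuous and non-negative. We may take $j=0$. Because $\sigma-\operatorname{saw}$ has zero integral over the window around $1$,

$$Q(\tau)=\begin{cases}\frac12(\tau-b)^2,&b\le\tau\le5/6,\\[2pt] \frac12\big((1+b-\tau)^2-\ell^2\big),&7/6\le\tau\le1+b-\ell.\end{cases}$$

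Both expressions are non-negative, and the second vanishes at the left end of $I_1$. Furthermore,

$$Q(5/6)\ge\tfrac12\big(\tfrac{29}{96}\big)^2>\tfrac1{25},\qquad Q(7/6)\ge\tfrac12\big(\tfrac19-\tfrac1{16}\big)>\tfrac1{72}.$$

The function $Q(\tau)-\frac12(\tau-1)^2$ is concave on $[5/6,7/6]$ and positive at both ends. Hence $Q>0$ on that interval. Also $Q\le1$, since $|\sigma-\mu|\le1$.

Let $J$ be the primitive, vanishing at $\tau=-p$, of the function equal to $j+b-\tau$ on each $I_j$ and to zero elsewhere. Then $Q'=\sigma-\mu+J'$. With $c_i=hP^2Q(-p)$, Equation (5) gives $\Psi_i=hP^2(Q-J)$. Since $J$ grows only where $Q=0$, Lemma 2.1 with $\beta=0$ shows that

$$R_i=hP^2J,\qquad Z_i=hP^2Q.$$

As $J$ increases by $\mu$ on each $I_j$, this proves (ii).

Finally, $W_i=\vartheta_iP(\tau-J/\mu)$ up to a constant. On $I_j$, the function $J'/\mu$ is a triangular probability density with mean

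$$j+b-\tfrac23\ell=j+\tfrac12-f(\ell).$$

Its support lies within $2\ell/3$ of this mean. A distribution function and the unit step at its mean have the same integral over any interval containing the support. This proves (i). ∎

#### 4.1.3 Delay and frequency multiplication

A *delay line of order $r$* is a directed path of $r+1$ gates separated by $r$ integrators. It leads from one further integrator to another, and each of its $2r+1$ nodes has degree two. The next lemma adjusts the phase of a signal without affecting the slope of the output.

**Lemma 4.2:** *Let $r\in\{4,8\}$, $0<w\le1/200$ and $0<\kappa\le100^{-r}w$. Suppose that the input of a delay line of order $r$ carries a sawtooth as in Lemma 4.1. Then its last gate can be made to emit a sawtooth with slope $h(P/4)^{r+1}\kappa^2$, period $P$ and width $w$. The phase can be chosen freely in a closed interval of length $r/8$ that depends only on $r$, $\kappa$ and $p$.*

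**Proof:** Apply Lemma 4.1 with a common value $\ell\in[1/100,1/4]$ at the first $r$ gates, and with $\ell'=\kappa\ell^{-r}\le w$ at the last one. All intermediate widths are at most $1/6$. The slope is multiplied by $(P\ell^2/4)^r(P\ell'^2/4)=(P/4)^{r+1}\kappa^2$. The phase becomes $p+(r+1)/2-F(\ell)$, where

$$F(\ell)=rf(\ell)+f(\kappa\ell^{-r}).$$

The function $F$ is continuous, and

$$F(1/4)-F(1/100)\ge\frac{13r}{96}-\frac r{150}-\frac1{300}\ge\frac r8.\qquad∎$$

For later use, notice that $\ell'/\ell\le1/2$, so $F'\ge r(\frac5{12}-\frac13)=r/12$.

**Lemma 4.3:** *Consider $q$ sawteeth with slope $h$, period $P$, width $w<1/(2q)$ and phases $p+a/q$, for $a=0,\dots,q-1$. Their sum is a sawtooth with slope $qh$, period $P/q$, phase $qp$ and width $qw$.*

**Proof:** For width zero, this is Hermite's identity $\sum_a\operatorname{saw}(\tau-a/q)=\operatorname{saw}(q\tau)$. In general, the deviations from the signals of width zero lie in disjoint windows and have zero integral on each. The monotonicity condition is preserved by addition. ∎

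### 4.2 Lower bound on the number of switches

We can now state the main result.

**Theorem 4.1:** *Let $K\ge2$ and $n=19K+3$. There are a connected planar graph with $n$ nodes and maximum degree four, a node $v$, vectors $\xi$ and $x(0)>0$, and a number $\eta>0$ with the following property. In every switched trajectory on $[0,1]$ that starts at $x(0)$ and has tolerance $\eta$, node $v$ switches at least $2^K$ times.*

*The number $\eta$ and the entries of $\xi$ and $x(0)$ are rationals of $O(n^3)$ bits. The conclusion persists if these entries are changed by at most $\eta$.*

**Proof:** Start with an integrator that has no input and has $c=1$, so that its output is $s$. It feeds an integrator $u_0$ with $c=-1/2$. Then $u_0$ carries a sawtooth with slope one, period one and width zero.

For $j=1,\dots,K$, join $u_{j-1}$ to a new integrator $u_j$ by two delay lines of order four. Finally, attach a gate $v$ to $u_K$. Parallel lines have equal length, so levels can be assigned as in Definition 4.1. The graph is a chain of $K$ cycles of length 20, with a pendant node at each end. It is planar, has maximum degree four, and has $19K+3$ nodes.

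In all lines, take $w=1/200$ and $\kappa=100^{-4}w$. By Lemma 4.2, two parallel lines can emit sawteeth with equal slopes and with phases that differ by $1/2$. By Lemma 4.3 and induction, $u_j$ carries a sawtooth with period $2^{-j}$, width $1/100$ and slope

$$h_j=2^{1-5(j+1)}\kappa^2h_{j-1},\qquad h_0=1.$$

All slopes are at most one, so the circuit parameters are in the permitted ranges. Also, $h_K=2^{-O(K^2)}$.

Apply Lemma 4.1 to $v$ with $\ell=1/4$, and put $\alpha=h_K4^{-K}/100$. The interval $[0,1]$ contains at least $2^K-1$ complete periods. In each of them, $R_v$ first increases by $h_K4^{-K}/32>2\alpha$, and later $Z_v$ exceeds $2\alpha$.

Let $\varepsilon$ be the largest power of two not exceeding $45^{-n}\alpha$, and let $\eta=\varepsilon^{n+1}/4=2^{-O(n^3)}$. Round the data (6) to multiples of $\eta$, with error at most $\eta$ and with $x(0)>0$. By Remark 3.1, Proposition 4.1 applies to every trajectory in the statement, including those with perturbed data. Hence $v$ is first passive and later active in each complete period. This gives at least $2(2^K-1)-1\ge2^K$ switches. ∎

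## 5. Specific protocols and comparison

Theorem 4.1 applies directly to the exact flow. In this section, we verify that it also covers protocols that generate $m$ locally. We use the data of the theorem, and write $(x^\circ,m^\circ)$ for their exact flow.

### 5.1 Switched active/passive protocol

Apply the protocol of Obando et al. (2017, Equation (7)) to the cost $\delta\phi$, where $\delta>0$. This cost has the same minimiser as (1). The protocol is

$$\dot x=-L\big(\delta(x-\xi)+\hat x\big),\qquad\begin{cases}\hat x_i=0&\text{if } i\text{ is active},\\ \dot{\hat x}_i=x_i+\dot x_i&\text{if }i\text{ is passive}.\end{cases}\tag{8}$$

That paper does not specify a switching rule, so we take the one suggested by complementarity. All nodes start active. An active node turns passive, with $\hat x_i=0$, when $x_i$ is about to become negative. A passive node turns active when $\hat x_i$ is about to become positive. Thus $x_i\ge0$ at active nodes, $\hat x_i\le0$ at passive nodes, and each passive interval begins with $x_i=\hat x_i=0$.

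**Proposition 5.1:** *For all sufficiently small $\delta$, every execution of (8) on $[0,1/\delta]$ under this rule makes at least $2^K$ switches.*

**Proof:** We may assume that the switches are finite in number. Use $\delta t$ as the time variable and put $m=\hat x/\delta$, so that (2) holds on $[0,1]$. On a passive interval of node $i$, let $z_i=\hat x_i-x_i$. Then $z_i$ starts at zero and $\delta\dot z_i=x_i$, whence

$$x_im_i=x_i^2/\delta+z_i\dot z_i.$$

Let $e=x-x^\circ$. Since $m\le0$, $x^\circ\ge0$ and $(x^\circ)^Tm^\circ=0$,

$$\tfrac12\tfrac d{dt}\,e^TL^\dagger e=-|e|^2-e^T(m-m^\circ)\le\sum_ix_i(m_i^\circ-m_i).$$

An active node contributes at most zero to this sum. A passive node contributes at most $\delta(m_i^\circ)^2/4-z_i\dot z_i$. We integrate, and discard the non-positive terms $-z_i^2/2$ left by completed passive intervals. This gives, at every time,

$$e^TL^\dagger e+\sum_{i\text{ passive}}z_i^2\le\delta C,\qquad C=\tfrac12\int_0^1|m^\circ|^2.$$

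Therefore $x_i\ge-\sqrt{n\delta C}$ for all $i$, and $x_i=\hat x_i-z_i\le\sqrt{\delta C}$ at passive nodes. The execution has tolerance $\sqrt{n\delta C}$, and Theorem 4.1 applies once this is at most $\eta$. ∎

### 5.2 Penalty methods

The method of Cherukuri and Cortés (2015) is the differential inclusion

$$\dot x\in-L\,\partial\Big(\phi(x)+\gamma\sum_i\max\{-x_i,0\}\Big).$$

If $\gamma\ge\max_i\|m_i^\circ\|$ on $[0,1]$, the exact flow solves it there. By Theorem 2.1, it is the only solution. Hence the lower bound holds for the continuous-time method itself, independently of any numerical solver.

A quadratic penalty gives $m_i=\gamma\min\{x_i,0\}$, and we label $i$ passive when $x_i<0$. The proof of Proposition 5.1 applies with $z=0$ and $\delta=1/\gamma$. Thus there are at least $2^K$ switches for all sufficiently large $\gamma$.

### 5.3 Comparison

The exponential behaviour depends on the network, as the next elementary fact shows.

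**Proposition 5.2:** *On the complete graph, for any $\xi$ and $x(0)>0$, the exact flow makes at most $n-1$ switches in total.*

**Proof:** For a set $\mathcal V_a$ of active nodes, put $\lambda=(X-\sum_{i\in\mathcal V_a}\xi_i)/|\mathcal V_a|$. Let $\dot x_i=n(\lambda+\xi_i-x_i)$ and $m_i=0$ at active nodes. Let $x_i=0$ and $m_i=\lambda+\xi_i$ at the others. The mean of $y$ is $\lambda$, so (2) holds.

Start with $\mathcal V_a=\mathcal V$, and remove nodes when they reach zero. A node can reach zero in finite time only if $\lambda+\xi_i<0$, and removing such nodes decreases $\lambda$. Thus the multipliers of passive nodes stay negative, and this trajectory is the exact flow. No node is reactivated, and one always remains active because $X>0$. ∎

Table 1 summarises the results.

**Table 1.** Status changes for the data of Theorem 4.1.

| Method | Graph | Status changes |
|---|---|---|
| Algorithm 1 of Obando et al. (2017) | chain of cycles | at most $n-1$ |
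| Exact flow | complete | at most $n-1$ |
| Exact flow | chain of cycles | at least $2^{(n-3)/19}$ |
| Exact or quadratic penalty, large $\gamma$ | chain of cycles | at least $2^{(n-3)/19}$ |
| Switched protocol (8), small $\delta$ | chain of cycles | at least $2^{(n-3)/19}$ |

## 6. Application: predicting whether a bound is reached

An operator may want to know in advance whether a given unit will run out of resource during the transient. We show that this question is hard.

**Theorem 6.1:** *Given a connected graph, a node $v$, and rational data $\xi$, $x(0)>0$ and $T>0$ written in binary, it is NP-hard to decide whether the exact flow satisfies $x_v(t)=0$ for some $t\in[0,T]$.*

**Proof:** We reduce from 3-colourability, which is NP-complete (Garey, Johnson, & Stockmeyer, 1976). Let $\mathcal H$ have vertices $1,\dots,\nu$ and a non-empty edge set $\mathcal F$.

*Encoding.* Let $\pi_1,\dots,\pi_\nu$ be the first $\nu$ odd primes, and let $N$ be their product. For an edge $e=\{a,b\}$, put $q_e=\pi_a\pi_b$. Let $S_e$ be the set of integers whose residues modulo $\pi_a$ and $\pi_b$ are distinct elements of $\{0,1,2\}$. This set consists of six classes modulo $q_e$. By the Chinese remainder theorem, $\mathcal H$ is 3-colourable if and only if the sets $S_e$ have a common element. Define

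$$D(s)=\sum_{e\in\mathcal F}\operatorname{dist}(Ns,S_e)^2.$$

If $\mathcal H$ is colourable, then $D$ has a zero in $[0,1]$. Otherwise $D\ge1/4$ everywhere, because at most one integer is at distance less than $1/2$ from $Ns$. In both cases, $1\le D(0)\le|\mathcal F|N^2$.

The derivative of the term indexed by $e$ has period $P_e=q_e/N$, mean zero and slope $2N^2$. It drops by $2Ng$ when $Ns$ passes the midpoint of a gap of length $g$ in $S_e$. It is therefore a sum of six sawteeth of width zero, one for each gap, with period $P_e$, rational phases and slopes $2N^2g/q_e$.

*Circuit.* All delay lines have order eight, so Lemma 4.2 provides every phase. We take $w=1/(200|\mathcal F|N^2)$, and start from the integrator $u_0$ and its source, as in Theorem 4.1.

For each $e$, attach to $u_0$ a chain of $\nu-2$ stages, one for each vertex $a\notin e$. That stage consists of $\pi_a$ parallel lines into a new integrator, with $\kappa=100^{-8}w$ and phases $0,1/\pi_a,\dots,(\pi_a-1)/\pi_a$. By Lemma 4.3, each stage produces width at most $\pi_aw\le1/6$. The end of the chain carries a sawtooth with period $P_e$ and a rational slope $h_e\le1$.

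From the end of each chain, lead six lines to a common integrator $u$. Give them the phases of the six gaps, and choose

$$\kappa=\left(\frac{2\rho N^2g}{q_eh_e(P_e/4)^9}\right)^{1/2},$$

so that their slopes are $2\rho N^2g/q_e$. Here $\rho$ is the largest power of two for which $2\rho|\mathcal F|N^2\le1$ and all these values of $\kappa$ are at most $100^{-8}w$. Finally, attach to $u$ a gate $v$ with $\vartheta_v=0$ and $c_v=\rho(D(0)-1/8)$.

Every directed path from $u_0$ to $u$ passes through $\nu-1$ lines, so the levels are consistent. The choice of $\rho$ keeps the parameters of $u$ and $v$ in the permitted ranges.

*Correctness.* Compare a sawtooth of width $w$ with its version of width zero. Their integrals over $[0,s]$ differ by at most $4whP^2$, since only two incomplete windows can contribute. The six values of $hP^2$ belonging to $e$ add up to $2\rho q_e^2$. Hence

$$\big\|\Psi_v-\rho(D-\tfrac18)\big\|\le8w\rho\sum_eq_e^2\le\rho/25.$$

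If $\mathcal H$ is colourable, then $R_v(1)-R_v(0)\ge\rho(\frac18-\frac1{25})>2\rho/25$. Otherwise, $Z_v\ge\Psi_v>2\rho/25$ throughout $[0,1]$.

Take $\alpha=\rho/25$, choose $\varepsilon$ and $\eta$ as in the proof of Theorem 4.1, and round the data in the same way. By Proposition 4.1 and Remark 3.1, node $v$ is passive at some time in $[0,\varepsilon]$ if and only if $\mathcal H$ is colourable. We set $T=\varepsilon$.

*Size.* The circuit has $O(|\mathcal F|\nu\pi_\nu)$ nodes. The numbers $w$, $h_e$, $\rho$, $\varepsilon$ and $\eta$ have polynomially many bits. Each $\kappa$ is the square root of a rational, and each $\ell$ can be approximated by bisection because $F'\ge2/3$.

The sawtooth emitted by a gate is determined by its own slope, period, phase and value of $\ell$. Thus the proof of Lemma 4.1 gives $c_i$ and $\vartheta_i$ as explicit piecewise polynomial expressions in these quantities and the reciprocals $1/\ell$. All of them are bounded by $2^{\mathrm{poly}(\nu)}$, and so are the Lipschitz constants of the expressions. The data can therefore be computed to accuracy $\eta$ in polynomial time. ∎

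## 7. Discussion

Algorithm 1 of Obando et al. (2017) lies outside Definition 3.1 because it lets active nodes violate their bounds until the end of an iteration. By waiting, it only takes decisions that are correct at the optimum. A protocol that enforces complementarity at every instant must also respond to the transient, and Theorem 4.1 shows that this can be exponentially more complicated.

The result counts switches, and does not give a lower bound on convergence time. It also requires an exponentially small tolerance, so it does not cover protocols with a coarse dead band or a long dwell time. Small excursions cannot be avoided in an example of this kind. Indeed, Theorem 2.1 gives $|\dot x|\le n|x(0)-\xi|$ for the exact flow with $x(0)>0$. With bounded data, only polynomially many excursions in unit time can therefore have inverse polynomial height.

We have not optimised the constant 19, and we do not prove a matching upper bound. The construction uses cycles to combine delayed copies of a signal. It leaves open whether the number of switches for problem (1) is polynomial on paths or trees.

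## 8. Conclusions

In this paper, we have shown that replacing the active/passive iterations by a switched Laplacian protocol with small tolerance can raise the number of status changes from at most $n-1$ to $2^{\Omega(n)}$. This already happens for Euclidean projection on unweighted planar graphs of maximum degree four. On general graphs, predicting whether the exact flow reaches a given lower bound by a given time is NP-hard. A natural next step is to determine how large a tolerance is needed to guarantee polynomially many switches.
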